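# Exact Bounded-Time Safety Verification Is Undecidable for Linear Time-Invariant Systems with One Hard Integral Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that exact reachability analysis has no algorithmic solution for linear time-invariant systems whose disturbance obeys one integral quadratic constraint at every instant. We construct a fixed system with rational data, a nilpotent state matrix, a scalar disturbance and a bounded paraboloid of initial states. No algorithm decides whether its reachable set at time 1 lies in a given closed rational half-space, and this set is not definable in any o-minimal expansion of the real field. In two further settings, no sound algorithm finds an upper bound on a linear output, however coarse, whenever one exists. The first has horizon 1 and an affine subspace of initial states. The second has an unbounded horizon, a bounded initial set and a small-gain constraint. All three systems have uncontrollable modes, and the last is exponentially unstable.

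## 1. Introduction

This paper concerns the states that a Linear Time-Invariant (LTI) system can reach when its disturbance is restricted by an Integral Quadratic Constraint (IQC). Such constraints are a standard description of uncertain or nonlinear components [2]. An IQC is *hard* when it must hold on every initial segment of time.

Rousse, Garoche and Henrion [1] asked for a proper characterization of the reachable set under a hard IQC. They enclose it in paraboloids that solve a scaled Riccati equation. Under two topological assumptions, they describe it as the intersection of uncountably many of these paraboloids. Their algorithm keeps finitely many. This leaves open whether some finite computation, with paraboloids or with anything else, can answer safety questions exactly.

We prove that none can, even for a fixed system, a fixed horizon and one linear safety requirement. The proof has two steps. On the first half of the time interval, the constraint forces the initial state to list the monomials of a real parameter vector. On the second half, the same constraint becomes a linear differential inequality whose natural frequencies are set by these parameters. The frequencies are unbounded although the parameters are bounded. One output then detects whether the frequencies encode an integer solution of a Diophantine equation.

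**Related work.** Riccati equations and dissipation inequalities are used to describe or bound reachable sets under IQCs in [3, 4, 5, 6], and to bound output peaks in [7]. With several uncertainty blocks, model invalidation is NP-hard [8]. Our results need only one constraint. They do not use the description in [1], and we do not examine its assumptions.

For autonomous linear differential equations, hyperplane reachability in bounded time is decidable if Schanuel's conjecture holds [9]. For LTI systems with bounded inputs, [10] gives conditional decidability results and a reduction from a continuous Skolem problem. In discrete time, reachability is undecidable when the input set is a finite union of affine subspaces [11]. It is also undecidable whether an orbit from an algebraic set meets a hyperplane a given number of times [12]. Stability has recently been shown undecidable for linear model predictive control [13] and for polynomial vector fields [14]. These undecidability results all involve unbounded time. We know of no earlier one for an LTI system with a single IQC on a fixed horizon.

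Several ingredients are borrowed. Jaśkowski and Adler showed that solvability on $[0,1]$ is undecidable for nonlinear systems of algebraic differential equations (see [15, 16]). Testing integrality with an oscillator of unknown frequency comes from that line of work. Property 7 below is a version of Richardson's construction [17]. Replacing monomials by variables tied by quadratic equations is standard. Section 4 adapts the idea of [12] of storing integers as the roots of a polynomial in time. What is new is that one hard IQC on an LTI system can enforce all of these conditions together.

**Contributions.**

- One hard IQC and one bounded initial paraboloid exactly simulate a family of scalar differential constraints with polynomial dependence on time and on unknown parameters (Theorem 1).
- For one fixed system of this kind, the closed rational half-spaces containing the reachable set at time 1 are not recursively enumerable. The same holds for the tube over $[0,1]$ (Theorem 2). This concerns exact containment, and does not exclude verification with a positive margin.
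- For a fixed system with an affine subspace of initial states, no sound algorithm bounds every output that is bounded above at time 1 (Theorem 3).
- The same holds over unbounded time for a fixed unstable system with a bounded initial set and one causal uncertainty of gain at most one (Theorem 4).

**Outline.** The rest of this section defines the system and the problems. Section 2 proves the simulation theorem. Section 3 treats bounded time, and Section 4 treats the small-gain constraint.

### 1.1. Notation

The Euclidean norm is $|\cdot|$, and $\|w\|_t$ is the $L_2$ norm of $w$ on $[0,t]$. The set $\mathbb N$ contains $0$. For $\alpha\in\mathbb N^r$ we write $\nu^\alpha=\prod_i\nu_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$, and $1_i$ is the $i$-th unit multi-index. Differentiation in time is denoted by $\partial$ or by a dot. A set is *recursively enumerable* (r.e.) if some algorithm halts exactly on its elements.

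### 1.2. System

We use the model of [1] with no known input and a scalar disturbance $w\in L_2([0,T];\mathbb R)$:

$$
\dot x=Ax+Bw,\qquad
x_q(t)=x_{q0}+\int_0^t\begin{bmatrix}x\\ w\end{bmatrix}^{\top}M\begin{bmatrix}x\\ w\end{bmatrix}. \tag{1}
$$

The matrix $M$ is symmetric. Its lower right entry $M_w$ must be negative in [1], and it equals $-1$ in all our constructions. A trajectory is *admissible on* $[0,T]$ if $(x(0),x_{q0})$ lies in a given set $\mathcal Z_0$ and

$$
x_q(t)\ge0\quad\text{for all }t\in[0,T]. \tag{2}
$$

The reachable set $\mathcal R(\mathcal Z_0,T)$ consists of the endpoints $(x(T),x_q(T))$ of these trajectories. The *tube* over an interval is the union of the reachable sets for $T$ in that interval. The worst-case value of the output $h^\top x$ is

$$
\sigma_T(h)=\sup\{h^\top x:(x,x_q)\in\mathcal R(\mathcal Z_0,T)\}.
$$

### 1.3. Paraboloids

**Definition 1 ([1]).** For a symmetric matrix $E$, a vector $f$ and a scalar $g$, the associated *paraboloid* is

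$$
\mathcal P(E,f,g)=\{(x,x_q):x^\top Ex-2f^\top x+g+x_q\le0\}.
$$

By (2), only its part in $\mathcal Z_+=\{x_q\ge0\}$ matters. This part is compact and convex when $E\succ0$, and we then call the paraboloid *bounded*.

### 1.4. Diophantine Equations

We use the Davis–Putnam–Robinson–Matiyasevich theorem [18] in the following form. There is a polynomial $U$ with integer coefficients such that the set

$$
\mathcal H=\{a\in\mathbb N:\ U(a,n_2,\dots,n_k)=0\text{ for some integers }n_2,\dots,n_k\}
$$

has a complement that is not r.e.

The theorem is usually stated for unknowns in $\mathbb N$. Writing each as a sum of four squares gives the form above, with $U$ even in every $n_i$. Solutions can therefore be taken nonnegative. By adding unused unknowns, we assume that $4$ divides $k$.

Let $p\ge1$ be the degree of $U$ in $n_2,\dots,n_k$. For $\omega\in\mathbb R^k$, define the homogeneous polynomial

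$$
U_a(\omega)=\omega_1^p\,U(a,\omega_2/\omega_1,\dots,\omega_k/\omega_1).
$$

It satisfies

$$
U_a(cn)=c^p\,U(a,n_2,\dots,n_k)\quad\text{whenever }n_1=1. \tag{3}
$$

### 1.5. Problem Statement

In both problems, the system and the initial set are fixed and have rational data.

**Problem 1 (Exact verification).** Given a rational vector $h$ and a rational number $c$, decide whether $h^\top x\le c$ on the reachable set, or on the tube.

Theorem 2 shows that no algorithm solves Problem 1 for a certain system with a bounded initial paraboloid and horizon 1.

**Problem 2 (Sound overapproximation).** Given a rational vector $h$, return a rational upper bound for $h^\top x$ on the reachable set, or on the tube, whenever one exists. The procedure may run forever when none exists, but it must never return a false bound.

Theorems 3 and 4 show that Problem 2 can be unsolvable once the initial set or the horizon is unbounded.

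## 2. Simulation of Parametric Constraints with One IQC

In this section, $s,\ell_0,\dots,\ell_d\in\mathbb Q[t,\nu]$ are given polynomials of degree at most $K\ge1$ in a parameter $\nu\in\mathbb R^r$. We build a system (1) in which $\nu$ is selected by the initial state and the constraint compares $\sum_i\ell_i\,y^{(i)}$ with $s$, where $y^{(d+1)}=w$.

### 2.1. Lifted Parameters

Let $I=\{\alpha\in\mathbb N^r:1\le|\alpha|\le K\}$. We consider vectors $\eta=(\eta_0,\eta')$ with $\eta'=((\eta_\alpha)_{\alpha\in I},\eta_*)$.

**Definition 2 (Lift).** The vector $\eta$ is a *lift* of $\nu$ if $\eta_0=1$ and $\eta_\alpha=\nu^\alpha$ for all $\alpha\in I$. The lift is *normalized* if $|\eta'|=1$.

The parameters that have a normalized lift form the set

$$
\mathcal B=\Big\{\nu:\sum_{\alpha\in I}\nu^{2\alpha}\le1\Big\},
$$

which is a compact neighborhood of $0$. If $g$ is a polynomial in $\nu$ of degree at most $K$, possibly with time-dependent coefficients, let $\hat g$ be the linear form in $\eta$ obtained by replacing $1$ with $\eta_0$ and $\nu^\alpha$ with $\eta_\alpha$. On lifts, $\hat g(\eta)=g(\nu)$.

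Set $q_1(\eta)=\eta_0^2-|\eta'|^2$. Let $q_2,\dots,q_m$ be the quadratic forms

$$
\eta_0\eta_\alpha-\eta_{1_i}\,\eta_{\alpha-1_i}, \tag{4}
$$

one for each $\alpha\in I$ with $|\alpha|\ge2$, where $i$ is the first index with $\alpha_i>0$. By induction on $|\alpha|$, a vector with $\eta_0=1$ is a lift exactly when $q_2,\dots,q_m$ vanish. It is a normalized lift exactly when $q_1$ vanishes too.

### 2.2. Construction of the System

Define the *checkpoints* $t_j=j/(2m+2)$ for $0\le j\le m+1$, so that $t_{m+1}=1/2$. Let $\lambda_0,\dots,\lambda_{m+1}$ be their Lagrange basis polynomials, and set

$$
\psi(t)=\prod_{j=0}^{m+1}(t-t_j),\qquad
F(t,\eta)=\lambda_0(t)q_1(\eta)+\sum_{j=1}^m\big(\lambda_j(t)-\lambda_{m+1}(t)\big)q_j(\eta).
$$

Then

$$
F(0,\eta)=q_1(\eta),\qquad F(t_j,\eta)=q_j(\eta)\ \ (1\le j\le m),\qquad \sum_{j=1}^{m+1}F(t_j,\eta)=0. \tag{5}
$$

For $\xi=(\xi_0,\dots,\xi_d)$, let

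$$
\mathcal V(t,\eta,\xi)=F(t,\eta)+\psi(t)^2\Big(\eta_0\,\hat s(t,\eta)-\sum_{i=0}^d\hat\ell_i(t,\eta)\,\xi_i\Big). \tag{6}
$$

This is a quadratic form in $(\eta,\xi)$ with no term quadratic in $\xi$. Hence, for some $D\ge1$ and rational matrices $\mathbf Q_l,\mathbf S_l$,

$$
\mathcal V(t,\eta,\xi)=\sum_{l=0}^Dt^l\,\eta^\top(\mathbf Q_l\eta+\mathbf S_l\xi).
$$

The state is $x=(\theta_0,\dots,\theta_D,\xi)$, where each $\theta_l$ has the size of $\eta$. The dynamics are

$$
\dot\theta_0=0,\qquad \dot\theta_l=l\,\theta_{l-1}\ \ (1\le l\le D),\qquad \dot\xi_i=\xi_{i+1}\ \ (i<d),\qquad \dot\xi_d=w. \tag{7}
$$

The matrix $A$ is nilpotent. We write $\eta=\theta_0$ and $y=\xi_0$, so that $\xi_i=y^{(i)}$. Define

$$
V(x)=\sum_{l=0}^D\theta_l^\top(\mathbf Q_l\theta_0+\mathbf S_l\xi).
$$

Let $M$ be the matrix of the quadratic form $\nabla V(x)^\top(Ax+Bw)-w^2$. It is rational, $M_w=-1$, and

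$$
x_q(t)=x_{q0}+V(x(t))-V(x(0))-\|w\|_t^2. \tag{8}
$$

If $\theta_1,\dots,\theta_D$ start at $0$, then

$$
\theta_l(t)=t^l\eta\qquad\text{and}\qquad V(x(t))=\mathcal V(t,\eta,\xi(t)). \tag{9}
$$

### 2.3. The Initial Paraboloid

Define the *defect* of a state by $\zeta(x)=(\eta_0-1,\theta_1,\dots,\theta_D,\xi)$. The pair $(\eta',\zeta)$ is an affine coordinate system on the state space. Let

$$
\bar V(x)=\frac1{m+1}\sum_{j=1}^{m+1}V(e^{At_j}x).
$$

This form has rational coefficients because $A$ is nilpotent. By (5), (6) and (9),

$$
\zeta(x)=0\quad\Longrightarrow\quad V(x)=1-|\eta'|^2\ \text{ and }\ \bar V(x)=0. \tag{10}
$$

For an integer $\kappa$, consider the paraboloid

$$
\mathcal P_0=\{(x,x_q):x_q\le V(x)-\bar V(x)-\kappa|\zeta(x)|^2\}. \tag{11}
$$

**Property 1.** *For all large $\kappa$, the paraboloid $\mathcal P_0$ is bounded, $|\zeta|\le1/8$ on $\mathcal P_0\cap\mathcal Z_+$, and the tube over $[0,1]$ is bounded.*

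*Proof.* By (10), the $\eta'$ block of the quadratic part of $V-\bar V$ is minus the identity. A Schur complement shows that $V-\bar V-\kappa|\zeta|^2$ is strictly concave for all $\kappa\ge\kappa_0$, for some $\kappa_0$. Let $C_0$ be its maximum when $\kappa=\kappa_0$. On $\mathcal P_0\cap\mathcal Z_+$ we have $(\kappa-\kappa_0)|\zeta|^2\le C_0$, which gives the second claim.

The initial data are bounded, so the $\theta_l$ are bounded on $[0,1]$. Since $V$ is affine in $\xi$, (2) and (8) give $\|w\|_T^2\le C(1+\|w\|_T)$ for $T\le1$, with a uniform constant $C$. Hence $\|w\|_T$, $x(T)$ and $x_q(T)$ are bounded. ∎

The set $\mathcal P_0\cap\mathcal Z_+$ has nonempty interior. However, only a thin part of it survives all the checkpoints.

**Property 2.** *For all large $\kappa$, every trajectory from $\mathcal P_0$ that is admissible on $[0,1/2]$ satisfies $\zeta(x(0))=0$ and $x_{q0}=0$, and its vector $\eta$ is a normalized lift.*

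*Proof.* Write $x_0=x(0)$ and $\zeta=\zeta(x_0)$. The gradient of $V$ with respect to $\xi$ at time $t_j$ is $\sum_l\mathbf S_l^\top\theta_l(t_j)$. It is a linear function of $\theta_0(0),\dots,\theta_D(0)$. By (6), (9) and $\psi(t_j)=0$, it vanishes when $\theta_1(0)=\dots=\theta_D(0)=0$. Its norm is therefore at most a constant times $|\zeta|$.

The difference $x(t_j)-e^{At_j}x_0$ has only a $\xi$ component, whose norm is at most a constant times $\|w\|_{t_j}$. Since $V$ is affine in $\xi$, there is a constant $C_1$, independent of $\kappa$, such that

$$
V(x(t_j))-V(e^{At_j}x_0)\le C_1|\zeta|\,\|w\|_{t_j}\le\tfrac12C_1^2|\zeta|^2+\tfrac12\|w\|_{t_j}^2 .
$$

Averaging (8) over $t_1,\dots,t_{m+1}$ gives

$$
\begin{aligned}
0\le\frac1{m+1}\sum_{j=1}^{m+1}x_q(t_j)\le{}&\big[x_{q0}-V(x_0)+\bar V(x_0)+\kappa|\zeta|^2\big]\\
&-\big(\kappa-\tfrac12C_1^2\big)|\zeta|^2-\frac{\|w\|_{1/2}^2}{2(m+1)} .
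\end{aligned}
$$

The bracket is nonpositive by (11). For $\kappa>C_1^2/2$, all three terms on the right must vanish, and so must every $x_q(t_j)$ in the sum.

Thus $\zeta=0$, $\|w\|_{1/2}=0$ and, by (10), $x_{q0}=V(x_0)$. Equations (8), (9) and (5) now give $0=x_q(t_j)=q_j(\eta)$ for $1\le j\le m$. So $\eta$ is a normalized lift, and $x_{q0}=q_1(\eta)=0$. ∎

Fix $\kappa$ so that both properties hold, and call the resulting constrained system $\mathscr S$. We also need a variant $\mathscr S^\flat$. It is built in the same way, with $q_1$ replaced by the zero form and with the initial paraboloid $\{x_q+|\zeta(x)|^2\le0\}$. The part of this paraboloid in $\mathcal Z_+$ is the affine subspace $\{\zeta=0,\ x_q=0\}$.

**Theorem 1 (Exact simulation).** *Let $T\ge1/2$. The trajectories of $\mathscr S$ that are admissible on $[0,T]$ are exactly the solutions of (7) for which $\xi(0)=0$, $\theta_l(t)=t^l\eta$ with $\eta$ a normalized lift of some $\nu\in\mathcal B$, and*

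$$
x_q(t)=\psi(t)^2\Big(s(t,\nu)-\sum_{i=0}^d\ell_i(t,\nu)\,y^{(i)}(t)\Big)-\|w\|_t^2\ \ge0\quad\text{on }[0,T]. \tag{12}
$$

*The same holds for $\mathscr S^\flat$, with $\eta$ any lift of any $\nu\in\mathbb R^r$. In both cases $y=0$ on $[0,1/2]$.*

*Proof.* Suppose that $\zeta(x(0))=0$, $x_{q0}=0$ and all $q_j(\eta)=0$. Then $F(\cdot,\eta)=0$ and $V(x(0))=0$. The initial state lies in the relevant paraboloid, and (8), (9) and (6) give the formula in (12). It remains to see that admissibility forces these initial conditions.

For $\mathscr S$, this is Property 2. For $\mathscr S^\flat$, the initial set gives $\zeta(x(0))=0$ and $x_{q0}=0=V(x(0))$. Hence $x_q(t_j)=F(t_j,\eta)-\|w\|_{t_j}^2$. The numbers $F(t_j,\eta)$, $1\le j\le m+1$, are then nonnegative and sum to zero, so all $q_j(\eta)$ vanish.

Finally, (12) at $t=1/2$ gives $\|w\|_{1/2}=0$, and so $y=0$ on $[0,1/2]$. ∎

## 3. Undecidability in Bounded Time

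We now choose $s$ and $\ell_i$ so that the supremum of $y(1)$ is governed by the cosines of arbitrarily large frequencies.

### 3.1. A Comparison Principle

Let $k$ and $p$ be as in Section 1.4, and let $d=3k$. For $\omega\in\mathbb R^k$, define

$$
L_\omega=\prod_{i=1}^k(\partial^3+4\omega_i^2\,\partial)=\sum_{j=0}^dc_j(\omega)\,\partial^j .
$$

Each $c_j$ is a nonnegative polynomial of degree at most $2k$, and $c_d=1$. Since $k$ is even, $c_j=0$ for odd $j$.

**Property 3.** *Let $f\in C^d([0,\tau_1])$ satisfy $f^{(j)}(0)=0$ for $j<d$. If $L_\omega f\le0$ on $(0,\tau_1]$, then $f\le0$.*

*Proof.* The impulse response of the inverse of $\partial^3+4\omega_i^2\partial$ is $(1-\cos2\omega_i\tau)/(4\omega_i^2)$, read as $\tau^2/2$ when $\omega_i=0$. It is nonnegative. The function $f$ is the convolution of $L_\omega f$ with these $k$ responses. ∎

For even $j\ge2$, let $\rho_j(u)=\cos u-\sum_{0\le 2l<j}(-1)^lu^{2l}/(2l)!$. Define

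$$
\Gamma_\omega(\tau)=\tau^{d+4}+\sum_{i=1}^k\rho_{d+4}(2\omega_i\tau),\qquad S_\omega=L_\omega\Gamma_\omega .
$$

**Property 4.** *The function $\Gamma_\omega$ vanishes to order $d+4$ at $0$ and is nondecreasing on $[0,\infty)$. The function $S_\omega(\tau)$ is a rational polynomial in $(\tau,\omega)$, and $S_\omega(\tau)\ge\tau^4$ for all real $\tau$. For some $\Pi\in\mathbb Q[\omega]$,*

$$
\Gamma_\omega(1/2)=\Pi(\omega)-\sum_{i=1}^k(1-\cos\omega_i). \tag{13}
$$

*Proof.* We have $\rho_2\le0$, $\rho_{j+2}''=-\rho_j$ and $\rho_{j+2}(0)=\rho_{j+2}'(0)=0$. By induction, $(-1)^{j/2}\rho_j\ge0$ on $\mathbb R$. Since $4$ divides $d$, it follows that

$$
\rho_{d+4}^{(j)}=(-1)^{j/2}\rho_{d+4-j}\ge0\quad\text{for even }j\le d .
$$

So all even derivatives of $\Gamma_\omega$ up to order $d$ are nonnegative, and $S_\omega\ge\partial^d\tau^{d+4}\ge\tau^4$. The order of vanishing and (13) follow from the definition. Monotonicity follows from $\Gamma_\omega''\ge0$ and $\Gamma_\omega'(0)=0$. Finally, $L_\omega$ annihilates each $\cos2\omega_i\tau$, so $S_\omega$ is a polynomial. ∎

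### 3.2. The System and Its Outputs

The parameter is $\nu=(\delta,\varepsilon,\mu)\in\mathbb R\times\mathbb R\times\mathbb R^k$. When $\varepsilon\ne0$, we put $\omega=\mu/\varepsilon$. Let $W(\omega)=(1+|\omega|^2)^p$. Fix an even integer $N$ larger than $2p$ and larger than the degrees in $\omega$ of $WS_\omega$ and $W\Pi$. Define the *amplitude*

$$
\beta=\delta^2\varepsilon^N\ge0 .
$$

For any polynomial $g$ of degree less than $N$, the expression $\beta\,g(\mu/\varepsilon)$ is a polynomial in $\nu$. It has degree at most $N+2$ and vanishes at $\varepsilon=0$.

Write $\tau=t-1/2$. We apply Section 2 with $K=N+2k+4$ and

$$
\ell_j=\varepsilon^{2k+2}c_j(\omega),\qquad s=\varepsilon^{2k+2}\beta\,W(\omega)\,S_\omega(\tau).
$$

These are rational polynomials in $(t,\nu)$ that vanish at $\varepsilon=0$. From now on, $\mathscr S$ and $\mathscr S^\flat$ denote the resulting systems. They depend only on $k$ and $p$. For $\varepsilon\neq0$, (12) reads

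$$
x_q(t)=\varepsilon^{2k+2}\psi(t)^2\big(\beta W(\omega)S_\omega(\tau)-L_\omega y(t)\big)-\|w\|_t^2\ge0. \tag{14}
$$

For $P\in\mathbb Q[\omega]$ of degree at most $2p$, let $g_P(\nu)=\beta\,(P-W\Pi)(\omega)$. Define a rational vector $h_P$ and a function $\Psi_P$ by

$$
h_P^\top x=\xi_0+\hat g_P(\theta_0),\qquad
\Psi_P(\omega)=P(\omega)-W(\omega)\sum_{i=1}^k(1-\cos\omega_i).
$$

**Property 5.** *Let $T\in[1/2,1]$, and consider a trajectory of $\mathscr S$ or $\mathscr S^\flat$ that is admissible on $[0,T]$. If $\varepsilon=0$, then $h_P^\top x(T)=0$. Otherwise $h_P^\top x(T)\le\beta\,\Psi_P(\omega)$.*

*Proof.* If $\varepsilon=0$, then (12) gives $w=0$. Hence $y=0$, and also $g_P(\nu)=0$.

If $\varepsilon\ne0$, then (14) gives $L_\omega y\le\beta WS_\omega$ on $(1/2,T]$, because $\psi$ has no zero there. Apply Property 3 to $f(\tau)=y(1/2+\tau)-\beta W\Gamma_\omega(\tau)$. Together with Property 4, it yields

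$$
y(T)\le\beta W\Gamma_\omega(T-1/2)\le\beta W\Gamma_\omega(1/2).
$$

Adding $g_P(\nu)$ and using (13) proves the claim. ∎

The energy term in (14) is quadratic in the amplitude, while the other term is linear in it. So the bound is nearly attained when the amplitude is small.

**Property 6.** *Suppose that $\Psi_P(\omega)>0$. Then $\mathscr S$ has a trajectory, admissible on $[0,1]$, with $\mu/\varepsilon=\omega$ and $h_P^\top x(1)>0$. For $\mathscr S^\flat$, we have $\sigma_1(h_P)=+\infty$.*

*Proof.* Choose $\vartheta\in(0,1)$ with $\vartheta W\Gamma_\omega(1/2)\le\Psi_P(\omega)/2$. For $\delta,\varepsilon>0$, take $\mu=\varepsilon\omega$ and

$$
y(t)=(1-\vartheta)\,\beta W\,\Gamma_\omega(\max(\tau,0)),\qquad w=y^{(d+1)}.
$$

By Property 4, $y$ is of class $C^{d+1}$. For $t\le1/2$, inequality (14) holds because $S_\omega\ge0$.

For $0\le\tau\le1/2$, we have $|w|\le C\beta\tau^3$ and $|\psi|\ge c\tau$, with positive constants independent of $\delta$ and $\varepsilon$. Since $W\ge1$,

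$$
x_q(t)\ge c^2\vartheta\,\varepsilon^{2k+2}\beta\,\tau^6-C^2\beta^2\tau^7 .
$$

Thus (14) holds on $[0,1]$ whenever $\beta\le c'\varepsilon^{2k+2}$, where $c'=c^2\vartheta/C^2$. The output is

$$
h_P^\top x(1)=\beta\big(\Psi_P(\omega)-\vartheta W\Gamma_\omega(1/2)\big)\ge\tfrac12\beta\,\Psi_P(\omega).
$$

For $\mathscr S$, take $\varepsilon$ small and then $\delta$ small, so that $\nu\in\mathcal B$ and $\beta\le c'\varepsilon^{2k+2}$. For $\mathscr S^\flat$, let $\varepsilon\to\infty$ and choose $\delta$ so that $\beta=c'\varepsilon^{2k+2}$. In both cases Theorem 1 gives admissibility. ∎

**Example 1.** Take $P=1$ in the system $\mathscr S$. By Properties 5 and 6, the continuous map $x\mapsto\mu/\varepsilon$ sends $\mathcal R(\mathcal P_0,1)\cap\{h_P^\top x>0\}$ onto $\{\Psi_P>0\}$. The function $\Psi_P$ is positive on $2\pi\mathbb Z^k$, and negative whenever some $\omega_i$ is an odd multiple of $\pi$. So one open half-space meets this bounded reachable set in infinitely many connected components.

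### 3.3. Encoding the Diophantine Equation

Let $H_a$ be $1$ plus the value obtained from $U(a,n_2,\dots,n_k)$ by replacing each coefficient with its absolute value and each $n_i$ with $1$. It is a polynomial in $a$. For $a\ge0$, it bounds the sum of the absolute values of the coefficients of $U_a$. Define

$$
\gamma_a=\frac1{5\,(2^p\,p\,H_a)^2},\qquad P_a(\omega)=\gamma_a\big[1-(\omega_1-6)^2-U_a(\omega)^2\big].
$$

Write $h_a=h_{P_a}$ and $\Psi_a=\Psi_{P_a}$. The vector $h_a$ is computable from $a$.

**Property 7.** *For $a\in\mathbb N$, the function $\Psi_a$ takes a positive value if and only if $a\in\mathcal H$.*

*Proof.* If $U(a,n_2,\dots,n_k)=0$, set $n_1=1$. Then $\Psi_a(2\pi n)=\gamma_a[1-(2\pi-6)^2]>0$.

Conversely, let $\Psi_a(\omega)>0$. Then

$$
|\omega_1-6|<1,\qquad |U_a(\omega)|<1,\qquad W(\omega)\sum_i(1-\cos\omega_i)<\gamma_a .
$$

Let $2\pi n$ be a point of $2\pi\mathbb Z^k$ nearest to $\omega$. The first inequality gives $n_1=1$. Since $1-\cos u\ge u^2/5$ on $[-\pi,\pi]$, the third gives

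$$
|\omega-2\pi n|\le\frac1{2^p\,p\,H_a\sqrt{W(\omega)}}\le1 .
$$

On the segment from $\omega$ to $2\pi n$,

$$
|\nabla U_a|\le pH_a(1+|\omega|)^{p-1}\le2^p\,p\,H_a\sqrt{W(\omega)} .
$$

Hence $|U_a(2\pi n)|<2$. By (3), the integer $U(a,n_2,\dots,n_k)$ has absolute value less than $2/(2\pi)^p<1$, so it is zero. ∎

### 3.4. Exact Verification

The preceding properties combine into the main theorem.

**Theorem 2 (Problem 1 is unsolvable).** *There is a system (1)–(2) with rational data, nilpotent $A$, a scalar disturbance, $M_w=-1$ and a bounded initial paraboloid, such that neither of the sets*

$$
\{h\text{ rational}:\sigma_1(h)\le0\},\qquad
\{h\text{ rational}:\sigma_T(h)\le0\text{ for all }T\in[0,1]\}
$$

*is recursively enumerable. In particular, both are undecidable.*

*Proof.* Take $\mathscr S$. By Properties 5, 6 and 7,

$$
\begin{aligned}
a\in\mathcal H&\ \Longrightarrow\ \sigma_1(h_a)>0,\\
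a\notin\mathcal H&\ \Longrightarrow\ \sigma_T(h_a)\le0\ \text{ for all }T\in[1/2,1].
\end{aligned} \tag{15}
$$

If the first set were r.e., the complement of $\mathcal H$ would be r.e. too.

For the tube, let $\chi(x)$ be the component of index $0$ of $\theta_0-\theta_1$. By (7) and the bound $|\zeta(x(0))|\le1/8$,

$$
\chi(x(T))\ge\tfrac78\cdot\tfrac12-\tfrac18>\tfrac14\quad\text{for }T\le1/2 .
$$

For $T\ge1/2$, Theorem 1 gives $\chi(x(T))=1-T$. Let $R$ be an integer that bounds $|x|$ on the tube over $[0,1]$. It exists by Property 1 and does not depend on $a$. With $|h_a|_1$ the sum of the absolute values of the entries of $h_a$, define

$$
\tilde h_a^\top x=h_a^\top x-4R\,|h_a|_1\,\chi(x).
$$

On admissible trajectories, this output is nonpositive for $T\le1/2$. It is at most $h_a^\top x(T)$ for $1/2\le T\le1$, with equality at $T=1$. By (15), $\tilde h_a$ belongs to the second set exactly when $a\notin\mathcal H$. ∎

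Consequently, every sound method whose certificates are finite and mechanically checkable fails to prove some true linear bound on this one reachable set. This applies equally to searches over paraboloids, multipliers and sum-of-squares certificates of increasing size.

The set also escapes the usual tame descriptions. An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals [19]. Semialgebraic sets and bounded subanalytic sets are definable in such structures.

**Corollary 1.** *For the system $\mathscr S$, neither $\mathcal R(\mathcal P_0,1)$ nor its convex hull is definable in an o-minimal expansion of the real field. In particular, neither is the intersection of a family of paraboloids definable in such a structure.*

*Proof.* The map $a\mapsto h_a$ is a rational function with no pole on $[0,\infty)$. If either set were definable, then $\{a\ge0:\sigma_1(h_a)>0\}$ would be a finite union of points and intervals. By (15), $\mathcal H$ would be finite or cofinite, a contradiction. The intersection of a definable family is definable, which gives the last claim. ∎

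**Remark 1 (Sampled constraints).** The undecidability comes from imposing (2) on the whole interval, which is the feature emphasized in [1]. Suppose that, in the same system, (2) is imposed only at finitely many rational instants including $0$ and $1$. Between two consecutive instants, the disturbance can add a vector $u$ to the free response of $\xi$ using any energy at least $u^\top\mathcal G^{-1}u$, and no less. Here $\mathcal G$ is the rational Gramian of the integrator chain. By (8), the reachable set is then semialgebraic over $\mathbb Q$, and half-space containment is decidable by Tarski's theorem [20].

### 3.5. Overapproximation

With an unbounded initial set, the two cases in (15) are separated by an infinite gap.

**Theorem 3 (Problem 2 is unsolvable at time 1).** *There is a system (1)–(2) with rational data, nilpotent $A$, a scalar disturbance, $M_w=-1$ and an affine subspace of initial states with $x_{q0}=0$, and there is a computable sequence of rational vectors $h_a$, such that*

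$$
\sigma_1(h_a)=\begin{cases}+\infty&\text{if }a\in\mathcal H,\\ 0&\text{if }a\notin\mathcal H.\end{cases}
$$

*No algorithm solves Problem 2 for its reachable set at time 1.*

*Proof.* Take $\mathscr S^\flat$. The choice $\nu=0$, $w=0$ is admissible and has output $0$. The formula then follows from Properties 5, 6 and 7. A procedure for Problem 2 would return a bound for $h_a$ exactly when $a\notin\mathcal H$, so the complement of $\mathcal H$ would be r.e. ∎

## 4. The Small-Gain Constraint

In the systems above, some admissible trajectories cannot be continued. This never happens for the small-gain constraint

$$
\|w\|_t\le\|z\|_t\quad\text{for all }t,\qquad z=C_zx, \tag{16}
$$

since one can always continue with $w=0$. It is the case $x_{q0}=0$, $M=\operatorname{diag}(C_z^\top C_z,-1)$ of (1)–(2).

The pairs $(z,w)$ satisfying (16) are exactly those with $w=\Delta(z)$ for some causal, possibly nonlinear, operator $\Delta$ of $L_2$ gain at most one. Indeed, given such a pair, let $\Delta$ output $w$ while its input agrees with $z$, and $0$ afterwards. We show that Problem 2 is unsolvable for this model over unbounded time.

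### 4.1. Construction of the System

The parameter is now $\nu=(\varepsilon,\mu)\in\mathbb R\times\mathbb R^k$. Let $N'=k+p(k+1)$, and define

$$
G(t,\nu)=\prod_{i=1}^k\Big(\varepsilon t-1+\frac{\mu_i^2}{10}\Big)^2-(\varepsilon\sin t\cos t)^{2k},
$$

$$
R_a(T,\nu)=1-T^{2N'}(\varepsilon T-1)^2-4\big(\omega_1-\tfrac32\big)^2-4\,U_a(\omega)^2,\qquad \omega_i=\frac{T\mu_i^2}{10}.
$$

We use the lifts of Section 2.1 with $K=4\max(k,p)$. Let $Q(t,\eta)=\sum_{j=2}^mt^{j-2}q_j(\eta)$, and set

$$
\varphi(t,\eta)=\sin^2t\,\big[\sin t\;Q(t,\eta)+\cos^2t\;\eta_0\,\hat G(t,\eta)\big],\qquad \Phi=e^{7t}\varphi .
$$

Fix a rational polynomial $Z$ such that

$$
|\varphi(t,\eta)|\le(Z(t)-1)\sin^2t\quad\text{for }t\ge0,\ |\eta|^2\le2. \tag{17}
$$

Let $X(t)$ be the symmetric matrix with $\dot\Phi=e^{4t}\,\eta^\top X(t)\eta$. Let $b(t)$ be the sum of the squares of its entries. Then $b(t)\le C(1+t)^Ce^{6t}$ for some constant $C$.

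Form a vector $z'$ by stacking $e^{4t}\eta+X\eta$ and all scalars $X_{li}\eta_j-X_{lj}\eta_i$ with $i<j$. Here $l,i,j$ run over the coordinates of $\eta$, in any fixed order. Put $z=(z'/2,\,z'/2)$. By Lagrange's identity, the squares of the added scalars sum to $b|\eta|^2-|X\eta|^2$. Therefore

$$
|z|^2=\tfrac12|\eta|^2\,(e^{8t}+b)+\dot\Phi . \tag{18}
$$

The disturbance drives one scalar state, $\dot\xi=-4\xi+w$ with $\xi(0)=0$. Write

$$
v=w-e^{4t},\qquad \Lambda(t)=\int_0^tb,\qquad J(t)=\int_0^te^{4t'}v(t')\,dt'=e^{4t}\xi(t)-\frac{e^{8t}-1}{8}.
$$

The output associated with $a$ is

$$
Y_a(t)=e^{-4t}\Big[2J(t)-\Lambda(t)-e^{7t}Z(t)\sin^2t+e^{5t}\hat R_a(t,\eta)\Big]. \tag{19}
$$

These signals have a rational LTI realization. When $\eta_0=1$, the entries of $z$ and the signal $Y_a-2\xi$ are linear forms in $\eta$. Their coefficients are rational combinations of the functions $t^je^{it}\cos lt$ and $t^je^{it}\sin lt$, where $j,i,l$ are integers in a finite range independent of $a$, and $j\ge0$.

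Collect these functions, together with all those having a lower power of $t$, in a vector $\Theta(t)$. Then $\dot\Theta=A_0\Theta$, with $A_0$ and $\Theta(0)$ rational. Take the state $x=(\Theta(t)\otimes\eta,\ \xi)$ and the initial set

$$
\mathcal Z_0=\big\{\big((\Theta(0)\otimes\eta,\,0),\,0\big):\ \eta_0=1,\ |\eta'|\le1\big\}.
$$

This is a compact degenerate ellipsoid. We obtain $z=C_zx$ and $Y_a=\bar h_a^\top x$, where the system is independent of $a$ and the rational vector $\bar h_a$ is computable from $a$.

Since $|\eta|^2\le2$ and $\Phi(0,\eta)=0$, integrating (18) gives

$$
x_q(t)\le\Lambda(t)+\Phi(t,\eta)-2J(t)-\|v\|_t^2, \tag{20}
$$

with equality when $|\eta'|=1$.

### 4.2. Boundedness of the Output

For large $T$, we write $\tilde O(g)$ for a quantity of absolute value at most $CT^Cg$. The constant $C$, like those in $O(\cdot)$, may depend on $a$ but not on the trajectory.

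**Property 8.** *If $a\in\mathcal H$, then $Y_a$ is unbounded above on the tube over $[0,\infty)$.*

*Proof.* Let $U(a,n_2,\dots,n_k)=0$ with all $n_i\ge0$. Set $n_1=1$ and $\omega=\frac\pi2n$. For a large $T\in\pi\mathbb N$, take $\varepsilon=1/T$ and $\mu_i=\sqrt{10\,\omega_i/T}$. Then $\nu\in\mathcal B$. Let $\eta$ be a normalized lift of $\nu$.

We have $Q=0$ and

$$
G(t,\nu)=\varepsilon^{2k}\Big[\prod_i(t-T+\omega_i)^2-(\sin t\cos t)^{2k}\Big].
$$

Since $T-\omega_i\in\frac\pi2\mathbb Z$, we have $|\sin t\cos t|\le|t-T+\omega_i|$ for every $i$. Hence $\Phi\ge0$ everywhere. Also $\Phi(T,\eta)=0$.

Take $w=\sqrt{e^{8t}+b}$. By (18), $x_q=\Phi\ge0$, so the trajectory is admissible. Equality in (20) at time $T$ gives $2J(T)-\Lambda(T)=-\|v\|_T^2$. Since $0\le v\le be^{-4t}/2$, we have $\|v\|_T^2=\tilde O(e^{4T})$. Finally, $R_a(T,\nu)=1-(\pi-3)^2>0.9$. So (19) gives $Y_a(T)\ge0.9\,e^T-\tilde O(1)$, which tends to $+\infty$. ∎

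**Property 9.** *If there are admissible trajectories with $Y_a(T)>0$ for arbitrarily large $T$, then $a\in\mathcal H$.*

*Proof.* Consider such a trajectory with $T$ large. Call a quantity *negligible* if it is $\tilde O(e^{-T/5})$.

*Step 1: the function $\varphi$ is almost nonnegative on $[0.9T,T]$.* Combining $Y_a(T)>0$ and $x_q(T)\ge0$ with (17), (19) and (20) gives

$$
\|v\|_T^2+e^{7T}\sin^2T<e^{5T}\hat R_a(T,\eta).
$$

Hence $\hat R_a(T,\eta)>0$, $\|v\|_T=\tilde O(e^{5T/2})$, and $\sin T$ is negligible. By the Cauchy–Schwarz inequality, $|J(t)|\le e^{4t}\|v\|_T$. For $t\in[0.9T,T]$, inequality (20) then yields

$$
\varphi(t,\eta)\ge e^{-7t}\big(2J(t)-\Lambda(t)\big)\ge-\tilde O\big(e^{5T/2-3t}+e^{-t}\big)\ge-\tilde O(e^{-T/5}). \tag{21}
$$

*Step 2: the vector $\eta$ is almost a lift.* Choose consecutive points $s_0,\dots,s_{m-1}$ of $\frac\pi2+\pi\mathbb Z$ in $[0.9T,T]$ with $\sin s_l=(-1)^l$. At these points $\varphi(s_l,\eta)=(-1)^lQ(s_l,\eta)$. Since $Q$ has degree at most $m-2$ in $t$,

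$$
\sum_{l=0}^{m-1}\binom{m-1}{l}(-1)^lQ(s_l,\eta)=0 .
$$

By (21), each term has a negligible negative part. So each $Q(s_l,\eta)$ is negligible. By Lagrange interpolation, so are the coefficients $q_2(\eta),\dots,q_m(\eta)$.

Let $\nu$ be the vector of entries $\eta_\alpha$ with $|\alpha|=1$, so that $|\nu|\le1$. By (4) and induction, each $\eta_\alpha-\nu^\alpha$ is negligible. It follows that, for large $T$,

$$
R_a(T,\nu)\ge-1,\qquad (\sin t\cos t)^2\,G(t,\nu)\ge-\tilde O(e^{-T/5})\ \text{ on }[0.9T,T]. \tag{22}
$$

*Step 3: rounding.* With $\omega_i=T\mu_i^2/10\in[0,T/10]$, the first inequality in (22) gives

$$
\varepsilon T-1=O(T^{-N'}),\qquad |\omega_1-\tfrac32|\le2^{-1/2},\qquad |U_a(\omega)|\le2^{-1/2}.
$$

Evaluate the second inequality at $t=T-\omega_i$. The $i$-th factor of the product in $G$ is $(1-\mu_i^2/10)^2(\varepsilon T-1)^2=O(T^{-2N'})$, and the other factors are $O(1)$. Therefore

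$$
\varepsilon^{2k}(\sin t\cos t)^{2k+2}=O(T^{-2N'}).
$$

Since $\varepsilon\ge1/(2T)$ and $N'-k=p(k+1)$, we get $\sin2(T-\omega_i)=O(T^{-p})$. As $\sin T$ is negligible, there is $n\in\mathbb Z^k$ with $\omega=\frac\pi2n+O(T^{-p})$.

The bound on $\omega_1$ forces $n_1=1$. On the segment from $\omega$ to $\frac\pi2n$, we have $|\nabla U_a|=O(T^{p-1})$. By (3),

$$
(\pi/2)^p\,|U(a,n_2,\dots,n_k)|\le2^{-1/2}+O(1/T)<1 .
$$

So $U(a,n_2,\dots,n_k)=0$. ∎

**Theorem 4 (Problems 1 and 2 are unsolvable for a small-gain tube).** *There is an exponentially unstable LTI system with rational data, a scalar disturbance subject to (16) with a vector signal $z$, and a compact degenerate ellipsoid of initial states, with the following property. For a computable sequence of rational vectors $\bar h_a$,*

$$
\sup_{T\ge0}\sigma_T(\bar h_a)<\infty\quad\Longleftrightarrow\quad a\notin\mathcal H .
$$

*No algorithm solves Problem 1 or Problem 2 for its tube over $[0,\infty)$.*

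*Proof.* Take the system of Section 4.1. If $a\in\mathcal H$, apply Property 8. If $a\notin\mathcal H$, Property 9 gives $\sigma_T(\bar h_a)\le0$ for all large $T$. The tube over any bounded interval is bounded, because $z$ does not depend on $w$ and $\|w\|_T\le\|z\|_T$. This proves the equivalence.

A procedure for Problem 2 would return a bound for $\bar h_a$ exactly when $a\notin\mathcal H$, which is impossible. A procedure for Problem 1 would solve Problem 2 by testing $c=0,1,2,\dots$ in turn. ∎

## 5. Conclusion

One hard IQC is enough for an LTI system to encode Diophantine equations within one unit of time. Exact linear safety verification is therefore undecidable in the setting of [1], with a scalar disturbance and a bounded initial paraboloid. For the same system, it is decidable when the constraint is sampled at finitely many rational instants. When the initial set or the horizon is unbounded, even finding some finite bound on an output that is bounded above can be impossible.

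The constructions store parameters in uncontrollable modes, and we have not tried to reduce their large dimension. Three questions remain open. The first is whether Theorem 2 holds for a controllable system with a single initial state. The second is whether it holds for the small-gain constraint (16) on a fixed horizon. The third is whether, for bounded initial sets and bounded time, the reachable set can always be computed to a prescribed Hausdorff accuracy, which Theorem 2 does not rule out.
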